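# Faithfulness at Logarithmic Precision and Its Application to Markov Blanket Discovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—Markov blanket (MB) discovery assumes faithfulness, which is usually defended by the theorem that unfaithful parameters have measure zero. Stored parameters lie on a finite grid, and the known guarantee for that setting needs a grid of exponential size. We prove that in every discrete Bayesian network (BN) on $n$ nodes, binary variables included, $O(\log n)$ random bits per table entry secure adjacency- and orientation-faithfulness for all conditioning sets at once. For bounded degree, $\log_2 n+O(1)$ bits suffice, and this is optimal. Full faithfulness needs $O(\log\Lambda)$ bits, where $\Lambda$ counts the subsets of induced directed paths. This is again $O(\log n)$ for networks of bounded depth and for sparse random graphs. Both results hold under all interventions simultaneously, and in that form the dependence on $\Lambda$ is necessary. A typical network is also surrounded by a ball, of inverse-polynomial radius, in which the same conclusions hold.**

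***Index Terms*—Bayesian network (BN), faithfulness, finite precision, Markov blanket (MB), structure learning.**

## I. Introduction

The faithfulness condition says that a BN has no independencies besides those entailed by its graph. MB discovery algorithms rely on it to turn independence tests into statements about edges. Its standard justification is that the unfaithful parameters form a set of measure zero [3], [4].

A finite grid also has measure zero, so this argument says nothing about a network stored in a computer. Gao and Ji [1] met the issue while evaluating MB algorithms. They reported violations of faithfulness in ALARM, HAILFINDER, and CHILD. They also generated unfaithful networks by drawing table entries from $10^5$ values and making some entries equal. Their experiment raises a basic question: how fine must the grid be for a random network to be faithful?

There are exponentially many conditioning sets, and each can cause an accidental cancellation. Counting them one at a time requires a grid of exponential size. We show that this count is very wasteful. Suppose that entries are drawn from $q$ values.

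1. For every graph and all finite state spaces, adjacency- or orientation-faithfulness fails with probability at most $20n^4/q$. These two conditions suffice for topology-based MB discovery with the symmetry check. For bounded degree the bound is $O(n/q)$, which a chain attains.
2. Full faithfulness fails with probability at most $\Lambda^{O(1)}/q$. The parameter $\Lambda$ is polynomial in $n$ for bounded depth, and for random graphs of average degree $O(\log n)$.
3. The exceptional parameters lie on a single hypersurface of correspondingly small degree. A typical network can therefore be rounded by any rule without creating a violation.

All three results also cover every interventional distribution of the network. One case is left open: whether $O(\log n)$ bits give full faithfulness of the observational distribution when $\Lambda$ is superpolynomial.

## II. Related Work

Spirtes *et al.* [3] proved the measure-zero theorem for linear Gaussian networks, and Meek [4] proved it for discrete networks. Boeken *et al.* [6] extended typicality to exponential families and to nonparametric classes. These results concern continuous parameter spaces.

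The closest earlier work is by Meek and Chickering [5]. They showed that faithful distributions exist with finitely many bits per parameter, and they bounded the probability of drawing an unfaithful one. Their bound pays for exponentially many independence statements, so the number of bits it requires grows at least linearly in $n$.

Ramsey *et al.* [8] isolated adjacency- and orientation-faithfulness as the conditions used by the PC algorithm. The same reasoning applies to topology-based MB discovery [9], [10]. Uhler *et al.* [7] showed that *near* violations can occupy a large volume in Gaussian models. We study exact violations and make no claim about the strength of a dependence.

Our main tool is an algebraic analog of Tarsi's lemma, which says that a minimally unsatisfiable formula has more clauses than variables [11]. We adapt the matching argument behind that lemma, with Rado's theorem [12] in place of Hall's. We also use two familiar devices: sending a bit along an active path [4], [18], and weak transitivity for a binary variable [2].

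The remaining sections are as follows. Section III gives definitions and standard tools. Section IV states and proves the main results. Section V presents applications and lower bounds, and Section VI concludes.

## III. Background

Let $G$ be a directed acyclic graph (DAG) on a set $\mathbf V$ of $n\ge2$ nodes. Node $v$ has states $0,\dots,r_v-1$, where $r_v\ge2$. Its table $\theta_v(a\mid u)$ has a row for each parent configuration $u$ and a column for each state $a$.

Let $\Theta$ be the complex affine space of all families of tables whose rows sum to one, and let $N=\dim\Theta$. Its coordinates are the entries outside the last column of each table. The intervention $do(\mathbf i)$ on a set $\mathbf I$ fixes the states of $\mathbf I$ and omits their tables from the joint distribution.

*Definition 1 (Violation):* Let $X\ne Y$, and let $\mathbf Z$ and $\mathbf I$ be disjoint subsets of $\mathbf V\setminus\{X,Y\}$. The tuple $(X,Y,\mathbf Z,\mathbf I)$ is a *violation* if $X$ and $Y$ are d-connected given $\mathbf Z$ in $G-\mathbf I$, and yet the matrix $[P(x,y,\mathbf z\mid do(\mathbf i))]_{x,y}$ has rank at most one for all $\mathbf z$ and $\mathbf i$.

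A BN is faithful exactly when it has no violation with $\mathbf I=\emptyset$.

*Definition 2 (Local Violation):* A violation is *local* if $X$ and $Y$ are adjacent, or if they have a common neighbor $W\notin\mathbf I$ that is either a collider on $X-W-Y$ belonging to $\mathbf Z$ or a noncollider outside $\mathbf Z$.

Adjacency- and orientation-faithfulness [8] together say that there is no local violation with $\mathbf I=\emptyset$.

*Definition 3 (Diffuse Tables):* Random tables are *$\alpha$-diffuse* if different tables are independent, and the coordinates of each table can be ordered so that, given the earlier ones, no coordinate takes any one value with probability above $\alpha$.

Binary tables with independent entries, uniform on any $q$ values, are $1/q$-diffuse. So are larger tables whose rows are generated by stick breaking with proportions from $q$ values in $(0,1)$. We call $\log_2(1/\alpha)$ the number of bits.

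The *weight* of an irreducible affine variety $\mathcal C$ is $\deg(\mathcal C)\,\alpha^{\operatorname{codim}\mathcal C}$. The next lemma is a standard consequence of Bézout's inequality [13] and the argument of Schwartz [14].

*Lemma 1 (Weights):*

1. An $\alpha$-diffuse point lies on $\mathcal C$ with probability at most the weight of $\mathcal C$.
2. Consider the common zeros of polynomials of degree at most $d$, where $d\alpha\le1$. The irreducible components of codimension at least $c$ have total weight at most $(d\alpha)^c$.

*Proof:* For 1), expose the first coordinate and use induction on the ambient dimension. If this coordinate is constant on $\mathcal C$, it takes the required value with probability at most $\alpha$, and the codimension drops by one. Otherwise each nonempty fiber has components of unchanged codimension and of total degree at most $\deg\mathcal C$.

For 2), impose the equations one at a time. By Bézout's inequality, $\sum_{\mathcal C}\deg(\mathcal C)\,d^{-\operatorname{codim}\mathcal C}$ never increases, so it is at most one. ∎

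We also use Rado's theorem [12]: sets of vectors $A_1,\dots,A_k$ have linearly independent representatives if the union of any $j$ of them spans a space of dimension at least $j$.

## IV. Precision Required for Faithfulness

### A. Proposed Improvement

Consider a positive binary network with edges $X\to C_i\leftarrow Y$. Observing $C_i=c_i$ adds a term $\lambda_i(c_i)$ to the log odds ratio of $X$ and $Y$. Independence given $k$ of the children requires $\sum_i\lambda_i(c_i)=0$ for all their states. This amounts to $k+1$ conditions: each $\lambda_i$ is constant, and the constants sum to zero. There are at most $n^k$ such conditioning sets, so a grid of polynomial size should outweigh all of them.

In a general network, many conditioning variables contribute no equation. We will remove those variables and prove that each remaining one contributes an equation. This gives the following results.

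*Theorem 1 (Local Faithfulness):* Let the tables be $\alpha$-diffuse, and let $\delta$ be one plus the maximum number of children. Fix an edge, or a path on three nodes. If $22n\delta\alpha\le1$, the probability that it witnesses a local violation for some $\mathbf Z$ and $\mathbf I$ is at most
$$16\alpha+700\,n\delta^2\alpha^2 .$$
For every $\alpha$, the probability of any local violation is at most $20n^4\alpha$. It is $O(n\alpha)$ if the degree is bounded.

A directed path is *induced* if $G$ has no other edges among its nodes. Let $\Lambda$ be the number of node sets that are contained in some induced directed path. Note that $\Lambda\ge n+1$.

*Theorem 2 (Full Faithfulness):* For $\alpha$-diffuse tables, the probability of any violation is at most $\Lambda^{100}\alpha$.

*Theorem 3 (Margin):* Let $\theta$ be uniform in a Euclidean ball of radius $\sigma$ consisting of valid tables. The probability that some network within distance $\varepsilon$ of $\theta$ has a local violation is at most $44ND\varepsilon/\sigma$, where $D=17n^4N$. The same holds for all violations with $D=2\Lambda^{100}N$.

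Theorems 1 and 2 do not depend on the numbers of states or on the sizes of the tables. We have not optimized the exponent in Theorem 2.

### B. Routes

A walk may repeat nodes and edges. A walk from $X$ to $Y$ is *open* for $(\mathbf Z,\mathbf I)$ if it avoids $\mathbf I$, every collider on it lies in $\mathbf Z$, and every other occurrence of a node lies outside $\mathbf Z$. A d-connecting path gives an open walk: at each collider, descend to the first node of $\mathbf Z$ and return.

Let $W_1,\dots,W_m$ be the colliders, and put $W_0=X$ and $W_{m+1}=Y$. The part of the walk between $W_i$ and $W_{i+1}$ is *trek $i$*. It consists of two directed paths, its *arms*, leading from its *top* to $W_i$ and to $W_{i+1}$.

A *route* is an open walk in which every repeated node occurs exactly twice, in the interiors of the two arms that end at one collider. The witness of a local violation is a route. A directed path is *clear* if it avoids $\mathbf I$ and no node of it, except possibly the last, lies in $\mathbf Z$.

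*Lemma 2 (Shortest Routes):* Choose an open walk with the fewest colliders and, subject to that, the least length.

1. It is a route, and its arms are induced.
2. If treks $i<j$ each contain a node outside $\mathbf Z$ with a clear path to the same $w\in\mathbf Z$, then $j=i+1$.
3. If a node of trek $i$ outside $\mathbf Z$ has a clear path to $W_j$, then $i\in\{j-1,j\}$.

*Proof:* 1) Suppose that $v$ occurs twice. Cutting out the segment between the occurrences gives a shorter open walk with no more colliders, unless $v\notin\mathbf Z$ and both remaining edges at $v$ point into $v$. So the first occurrence is $\to v\to$ and the second is $\leftarrow v\leftarrow$. This excludes a third occurrence.

The segment starts downward and ends upward, so it contains a collider. It contains only one, because it could be replaced by the descent to its first collider and the way back. Hence the walk is a route. A chord of an arm would shorten it.

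2) Replace the part of the walk between the two nodes by the two clear paths. The new walk is open and has $i+1+(m-j)$ colliders. This number must be at least $m$.

3) If $W_j$ is a collider, then treks $j-1$ and $j$ both reach it, and 2) applies. If $W_j=Y$, leaving the walk along the clear path gives an open walk with $i$ colliders, so $i=m$. The case $W_j=X$ is symmetric. ∎

### C. Reduced Networks

Fix a route that is open for $(\mathbf Z,\mathbf I)$, and let $\mathbf U$ be its nodes other than the colliders. From now on, "collider" means a collider of this route. The *route parents* of a node are the nodes from which the route has an edge into it.

A *reduction* is a pair $(\mathbf R,\mathbf E)$. The nodes of $\mathbf R\subseteq\mathbf V\setminus\mathbf I$ are *retained* and keep their tables. The set $\mathbf E$ consists of colliders, called *released*. A node is *clamped* if it lies in $\mathbf Z$ or outside $\mathbf R\cup\mathbf U$.

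A *context* $z$ specifies a state for every node. An *assignment* in context $z$ consists of states $s_v$, with $s_v=z_v$ for clamped $v$, and a bit $e_W$ for each $W\in\mathbf E$. Put $a_v=1$ if all route parents of $v$ have nonzero states, and $a_v=0$ otherwise. The *mass* of an assignment is the product of the following factors.

- A retained node $v$ that is not a collider contributes $\theta_v(s_v\mid s_{\mathrm{pa}(v)})$.
- A node $v\in\mathbf U\setminus\mathbf R$ contributes $\frac12\mathbb 1[s_v\le1]$ if it is a top, and $\mathbb 1[s_v=a_v]$ otherwise.
- A collider $W$ contributes $g_W$ if it is unreleased or $e_W=0$, and $1-g_W$ if $e_W=1$.

Here
$$
g_W=\begin{cases}
\theta_W(z_W\mid s_{\mathrm{pa}(W)}) & W\text{ retained and unreleased},\\
\theta_W(0\mid s_{\mathrm{pa}(W)}) & W\text{ retained and released},\\
1-a_W & W\text{ not retained}.
\end{cases}
$$
The children of a released collider still see its clamped state $z_W$.

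The *terminals* are $X$, the released colliders, and $Y$, in route order. The bits of $X$ and $Y$ are $\mathbb 1[s_X\ne0]$ and $\mathbb 1[s_Y\neq0]$. For two consecutive terminals, form the $2\times2$ matrix of total masses indexed by their bits. Let $\Phi_z$ be the product of the determinants of these matrices. Each determinant has degree at most two in each table.

We say that $\theta$ *solves* the reduction if $\Phi_z(\theta)=0$ for all $z$.

*Lemma 3 (Extreme Reductions):* If $(X,Y,\mathbf Z,\mathbf I)$ is a violation at $\theta$, then $\theta$ solves $(\mathbf V\setminus\mathbf I,\emptyset)$. No reduction with $\mathbf R=\emptyset$ has a solution.

*Proof:* In the first reduction, the only matrix is obtained from the matrix of Definition 1 by merging rows and merging columns. It is therefore singular.

If $\mathbf R=\emptyset$, the tops carry independent uniform bits $b_0,\dots,b_m$. The bits of $X$ and $Y$ are $b_0$ and $b_m$, and $a_{W_i}=b_{i-1}b_i$. Up to a positive scalar, each matrix is a product of $2\times2$ factors.

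An unreleased collider between the two terminals gives the factor $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$. A released terminal gives $\left(\begin{smallmatrix}w_0+w_1&w_0\\0&w_1\end{smallmatrix}\right)$ or its transpose, where $w_0,w_1>0$ are the masses of the two values of the top bit on its far side. All these factors are nonsingular. ∎

Suppose that $\theta$ solves $(\mathbf R,\mathbf E)$. For each $z$, select a determinant $d_z$ in $\Phi_z$ that vanishes at $\theta$. A retained node $v$ *tolerates* a table if every $d_z$ still vanishes when $\theta_v$ is replaced by that table. An *affine image* of a binary table replaces its column $t=\theta_v(0\mid\cdot)$ by $\lambda t+\mu$, for scalars $\lambda$ and $\mu$.

*Lemma 4 (Simplification):*

1. The point $\theta$ solves $(\mathbf R\setminus\{v\},\mathbf E)$ in each of these cases:
   - $v$ tolerates all tables;
   - $v$ is binary, is off the route, and tolerates all affine images of $\theta_v$;
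   - $v$ is off the route, is outside $\mathbf Z$, and has no retained child.
2. Let $W$ be a retained unreleased collider. If it tolerates all tables, then $\theta$ solves $(\mathbf R\setminus\{W\},\mathbf E\cup\{W\})$. If it is binary and tolerates all affine images of $\theta_W$, then $\theta$ solves $(\mathbf R,\mathbf E\cup\{W\})$.

*Proof:* 1) In a fixed context, removing $v$ from $\mathbf R$ has the same effect as substituting a particular table for $\theta_v$. Off the route, this table is the point mass at $z_v$, which is an affine image when $v$ is binary. In the third case, the factor of $v$ sums to one.

2) Let $t=1-a_W$ in the first case and $t=\theta_W(0\mid\cdot)$ in the second. Fix $z$. By assumption, $d_z$ vanishes when $g_W$ is replaced by $t$, by $1-t$, or by $1$.

If $W$ is not between the two terminals of $d_z$, the new reduction sums over $e_W$. This replaces $g_W$ by $1$, so the determinant still vanishes.

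Otherwise, the three substitutions give singular matrices $M_0$, $M_1$, and $M_0+M_1$. Write $M_e=u_ev_e^{\mathsf T}$. Then
$$0=\det(M_0+M_1)=\det[u_0\ u_1]\,\det[v_0\ v_1].$$
If the first factor is zero, the new matrix for the left terminal and $W$ is singular. If the second is zero, the new matrix for $W$ and the right terminal is singular. ∎

### D. One Equation for Each Port

A node is *observed* if it lies in $(\mathbf R\cap\mathbf Z)\setminus\mathbf E$. A *port* is a clamped node that is observed or has a retained child. A port *touches* the tables of its retained children, and its own table if it is observed. A *slice* is a subspace of $\Theta$ in which some tables vary freely and the others are fixed.

*Proposition 1 (Free Port):* Let $\mathbf K$ be a set of $k\ge1$ ports, and let $\Sigma$ be a slice in which every table touched by $\mathbf K$ varies. Let $\mathcal C$ be an irreducible component of the solution set in $\Sigma$, of codimension at most $k$. Then there is a port $W\in\mathbf K$ such that $\mathcal C$ is closed under the following changes:

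- arbitrary changes to the tables of the retained children of $W$;
- if $W$ is observed, arbitrary changes to $\theta_W$ when $r_W\ge3$, and taking affine images of $\theta_W$ when $r_W=2$.

*Proof:* We attach to each port $W$ several *moves*, which are maps of $\Sigma$ depending on a scalar $\tau$. A move is *invisible at state $w$* if it only rescales the matrices of contexts with $z_W=w$.

(a) Transfer mass $\tau$ between two entries of one row of a retained child's table. If $W$ has state $j$ in this row, the move is invisible at every $w\ne j$.

(b) If $W$ is observed and $r_W\ge3$, transfer mass $\tau$ between entries $a$ and $b$ of one row of $\theta_W$. This is invisible at every $w\notin\{a,b\}$.

(c) If $W$ is observed and binary, multiply column $w$ of $\theta_W$ by $1+\tau$ and adjust the other column. This is invisible at $w$.

Thus every move is invisible at some state.

For $\mathbf S\subseteq\mathbf K$, define a connected group $H_{\mathbf S}$ as follows. It acts by all translations on the tables changed by moves (a) and (b) of members of $\mathbf S$. It acts by $t\mapsto\lambda t+\mu$, with $\lambda\ne0$, on each remaining table changed by their moves (c). At any point, the velocities of the moves of $\mathbf S$ span the tangent space of the $H_{\mathbf S}$-orbit. For (c), these velocities are $t$ and $t-1$.

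Take a general smooth point $\xi\in\mathcal C$. Let $\rho(\mathbf S)$ be the dimension of the span of these velocities at $\xi$, modulo the tangent space $T_\xi\mathcal C$. Let $\mathcal C_{\mathbf S}$ be the Zariski closure of $H_{\mathbf S}\mathcal C$, which is irreducible. The differential of the action map $H_{\mathbf S}\times\mathcal C\to\Sigma$ has the same rank at $(h,\xi)$ as at $(1,\xi)$. Generic smoothness therefore gives
$$\dim\mathcal C_{\mathbf S}=\dim\mathcal C+\rho(\mathbf S).\tag{1}$$

Since $\rho(\mathbf K)\le k$, there is a minimal nonempty $\mathbf S$ with $\rho(\mathbf S)\le|\mathbf S|$. We can choose one move for each $W\in\mathbf S$ so that the chosen velocities span $\rho(\mathbf S)$ dimensions modulo $T_\xi\mathcal C$. Indeed, if $\rho(\mathbf S)=|\mathbf S|$, this follows from minimality and Rado's theorem. If $\rho(\mathbf S)<|\mathbf S|$, minimality forces $|\mathbf S|=1$ and $\rho(\mathbf S)=0$, and any move will do. Let $w_W$ be a state at which the move chosen for $W$ is invisible.

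Applying the chosen moves in succession defines a map $\mathcal C\times\mathbb C^{\mathbf S}\to\mathcal C_{\mathbf S}$. By (1), its differential at $(\xi,0)$ has rank $\dim\mathcal C_{\mathbf S}$, so its image is dense. If $z_W=w_W$ for all $W\in\mathbf S$, then $\Phi_z$ vanishes on this image, and hence on $\mathcal C_{\mathbf S}$.

It remains to treat the other contexts. Permute the states of a port $W\in\mathbf S$ in all the tables that it touches. This maps each $H_{\mathbf S}$-orbit to itself, and its effect on $\Phi_z$ is to change $z_W$. Hence every $\Phi_z$ vanishes on $\mathcal C_{\mathbf S}$.

Since $\mathcal C$ is a component, $\mathcal C_{\mathbf S}=\mathcal C$. Any $W\in\mathbf S$ now has the stated property, with $\lambda=0$ covered because $\mathcal C$ is closed. ∎

When we combine Proposition 1 with Lemma 4, we select each $d_z$ so that it vanishes on all of $\mathcal C$. This is possible because $\mathcal C$ is irreducible.

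### E. Local Faithfulness

*Proof of Theorem 1:* Use the given edge or three-node path as the route, and suppose that it witnesses a violation at $\theta$. By Lemma 3, there is a smallest $\mathbf R$ such that $\theta$ solves $(\mathbf R,\emptyset)$, and $\mathbf R\ne\emptyset$. Let $\mathbf K$ be the set of ports off the route, and put $k=|\mathbf K|$.

First, we count the possible systems $(\Phi_z)_z$. By Lemma 4 and minimality, every retained node that is off the route and outside $\mathbf Z$ has a retained child. Thus $\mathbf R$ can be recovered as follows. Start from the retained route nodes and the observed ports, and repeatedly add parents that are neither ports nor route nodes.

The system is therefore determined by the retained route nodes, the set $\mathbf K$, and the observed members of $\mathbf K$. There are at most $8\binom nk2^k$ systems with a given $k$, whatever $\mathbf Z$ and $\mathbf I$ are.

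Second, let $\Sigma$ be any slice through $\theta$ in which the tables touched by $\mathbf K$ vary, and at least one retained table varies. We claim that every component of the solution set through $\theta$ has codimension at least $k+1$.

If $k=0$ and the claim fails, a retained node tolerates all tables. If $k\ge1$ and it fails, Proposition 1 gives either such a node or a binary observed node off the route that tolerates all affine images. In each case Lemma 4 contradicts minimality.

For each system, let only the touched tables vary, or one designated retained table if $k=0$. Condition on all other tables. At most $\max(1,k\delta)$ tables vary, and the degree is at most twice their number. Put $x=4en\delta\alpha\le\frac12$. By Lemma 1 and $\binom nk\le(en/k)^k$, the probability is at most
$$
8\Big[2\alpha+\sum_{k=1}^n\binom nk2^k(2k\delta\alpha)^{k+1}\Big]
\le16\alpha+16\delta\alpha\sum_{k\ge1}kx^k
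\le16\alpha+64\delta\alpha x .
$$
This proves the first bound, which is at most $40\delta\alpha$.

There are at most $n^3/2$ edges and three-node paths, and $O(n)$ of them if the degree is bounded. A union bound gives the other two claims. Both are trivial when $22n\delta\alpha>1$. ∎

### F. Full Faithfulness

A general route can have many colliders, so a union bound over routes is too expensive. Releasing colliders lets us describe only a few treks.

Given a violation at $\theta$, take the route of Lemma 2. Consider the reductions solved by $\theta$ in which every unreleased collider is retained. Choose one that minimizes $|\mathbf R|-|\mathbf E|$. By Lemma 3, it exists and $\mathbf R\ne\emptyset$.

Let $k$ be the number of all its ports. Let $\mathcal C$ be a component through $\theta$ of its solution set in $\Theta$, of codimension $c$. Select each $d_z$ to vanish on $\mathcal C$.

By Lemma 4 and minimality, no retained node tolerates all tables, and no binary observed node tolerates all affine images. Hence $c\ge1$, and Proposition 1 gives
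$$c\ge k+1.\tag{2}$$

Call a trek *occupied* if it contains a retained node, or a node of $\mathbf U$ with a retained child.

*Proposition 2 (Occupied Treks):* At most $6c$ treks are occupied.

*Proof:* For each occupied trek $i$, choose a retained node $v_i$ that lies on it or is a child of one of its nodes in $\mathbf U$.

Call the trek *attached* if $v_i$ is observed, or if $v_i\notin\mathbf Z$ has a clear path to an observed node. An attached trek contains a node outside $\mathbf Z$ with a clear path to an observed node. By part 2) of Lemma 2, at most $2k$ treks are attached.

Now let trek $i$ be occupied and not attached. Then $v_i$ is a released collider, or it lies outside $\mathbf Z$ and has no clear path to an observed node. Consider the matrix of two consecutive terminals.

Summing over the other released bits removes their factors. Next, sum out the unclamped nodes that have no clear path to either terminal or to an observed node. Do this in reverse topological order. All unreleased colliders are observed, so each of these sums equals one.

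Hence the matrix can depend on $\theta_{v_i}$ only if $v_i$ is one of its terminals or has a clear path to one of them. By part 3) of Lemma 2, that terminal is an end of trek $i$. So the matrix with terminals $W_a$ and $W_b$ can depend on $\theta_{v_i}$ only for
$$i\in\{a-1,\;a,\;b-1,\;b\}.\tag{3}$$

Since $v_i$ does not tolerate all tables, some selected determinant $d^{(i)}$ is a nonzero polynomial in $\theta_{v_i}$ when the other tables are fixed at $\theta$. It vanishes at $\theta$, so it does depend on $\theta_{v_i}$. In particular, every occupied unattached trek has a terminal as an end.

List these treks in route order and keep every fourth one. By (3) and the last observation, no matrix depends on $\theta_{v_i}$ for two kept indices $i$. Let $h$ be the number kept.

Let $\Sigma$ be the slice through $\theta$ in which only these $h$ tables vary. On $\Sigma$, the corresponding determinants $d^{(i)}$ are nonzero polynomials in disjoint sets of variables. They vanish on $\mathcal C\cap\Sigma$, so this set has codimension at least $h$ in $\Sigma$.

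On the other hand, $\mathcal C\cap\Sigma$ contains $\theta$. By the affine dimension theorem, its codimension in $\Sigma$ is at most $c$. Thus $h\le c$, and by (2) at most $2k+4c\le6c$ treks are occupied. ∎

*Proof of Theorem 2:* We claim that the system $(\Phi_z)_z$ is determined by the following data:

- the number $m$ of colliders;
- the ports, with a mark on those that are observed;
- for each occupied trek and each trek next to one, its index, its two arms, and the retained nodes on each arm.

These data determine $\mathbf R$ as in Section IV-E. They determine which colliders are released, because the unreleased ones are exactly the observed ones. An unlisted trek has no retained node and shares no node with an occupied trek. Its only effect is to supply a uniform bit to its two ends, so the names of its nodes do not matter. This proves the claim.

Arms are induced, and a directed path is determined by its node set. An arm and its retained subset can therefore be chosen in at most $\Lambda^2$ ways. By Proposition 2, at most $18c$ treks are listed. Each takes one of at most $\Lambda^5$ values, allowing for a blank entry. By (2), fewer than $c$ ports are listed, each taking one of at most $\Lambda^2$ values. So at most $\Lambda^{93c}$ systems arise with a given $c$.

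Each $\Phi_z$ has degree at most $2n^2$. Suppose that $\Lambda^{100}\alpha\le1$, since otherwise there is nothing to prove. By Lemma 1, the parameters with a violation are covered by varieties of total weight at most
$$\sum_{c\ge1}\big(2n^2\Lambda^{93}\alpha\big)^c\le4n^2\Lambda^{93}\alpha\le\Lambda^{100}\alpha.\tag{4}$$
This weight bounds the probability. ∎

### G. Distance to a Violation

We use two published bounds. First, let $\mathcal C$ be an irreducible variety of dimension $e$. The polynomials of degree at most $D$, restricted to $\mathcal C$, span a space of dimension at most $\deg(\mathcal C)\binom{D+e}{e}$ [15].

Second, take a nonzero real polynomial of degree at most $D$ in $N$ variables. A uniform point in a ball of radius $\sigma$ is within $\varepsilon$ of its real zero set with probability at most $44ND\varepsilon/\sigma$. This is the case of codimension one in [16, Theorem 1.1].

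*Proof of Theorem 3:* Repeat the proof of Theorem 1 with $\Sigma=\Theta$, so that the degree is at most $2n$. Put $\alpha=1/(17n^4)$. The parameters with a local violation are covered by varieties of total weight at most
$$\frac{n^3}{2}\cdot8\sum_{k\ge0}(2n)^k(2n\alpha)^{k+1}\le16n^4\alpha<1 .$$
For all violations, (4) gives weight below one with $\alpha=1/(2\Lambda^{100})$.

In both cases $D=N/\alpha$, and
$$\binom{D+e}{e}\Big/\binom{D+N}{N}=\prod_{i=e+1}^N\frac{i}{D+i}\le\alpha^{N-e}.$$
By the first bound, vanishing on all the covering varieties imposes fewer than $\binom{D+N}{N}$ linear conditions on polynomials of degree at most $D$. Some nonzero polynomial satisfies them. Its real or imaginary part is a nonzero real polynomial that vanishes at every network with a violation of the relevant kind. The second bound completes the proof. ∎

## V. Application and Limits

### A. Markov Blanket Discovery

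Topology-based discovery with the symmetry check [1, Algorithm 1], [9], [10] has three steps.

1. For each node $T$, delete a candidate neighbor $X$ whenever some subset of the other remaining candidates makes $X$ and $T$ independent. Record that subset.
2. Keep a pair only if each member remains a candidate for the other.
3. Declare a nonadjacent $X$ a spouse of $T$ if adding some common neighbor to their recorded set makes them dependent.

*Corollary 1:* With exact tests and $\alpha$-diffuse tables, this procedure returns the true MB of every node with probability at least $1-20n^4\alpha$. For bounded degree, the probability is $1-O(n\alpha)$.

*Proof:* Suppose that there is no local violation. Then a true neighbor is never deleted, so the parents of each node remain among its candidates. Every nonadjacent pair is separated by the parents of one of its members. Step 2 therefore returns the true skeleton.

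Let $W$ be a common neighbor of a nonadjacent pair. If $W$ is their common child, adding it to the recorded set makes them dependent. Otherwise the recorded set must already contain $W$, and they remain independent. So step 3 finds exactly the spouses. Now apply Theorem 1. ∎

### B. Shallow and Random Graphs

If every induced directed path has at most $L$ nodes, then $\Lambda\le(n+1)^L$. By Theorem 2, $O(L\log n)$ bits give full faithfulness. This covers all graphs of bounded depth, with no restriction on degrees or on the number of colliders along a connecting path.

The experiment of [1] uses random DAGs in which each forward edge appears independently with probability $p$. Counting directed paths gives
$$\mathbb E\Lambda\le1+\sum_{\ell\ge1}\binom n\ell p^{\ell-1}2^\ell\le1+2n\,e^{2np}.$$
Thus $O(\log n)$ bits suffice with high probability when $np=O(\log n)$.

For constant $p$, the expected number of induced directed paths on $\ell$ nodes is at most $n^\ell(1-p)^{\binom{\ell-1}2}$. Hence $L=O(\log n)$ with high probability, and $O(\log^2n)$ bits suffice.

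### C. Lower Bounds

Consider a binary chain with independent entries, uniform on $q$ values. The two rows of each nonroot table coincide with probability $1/q$, which erases the edge into that node. A local violation therefore occurs with probability at least $1-(1-1/q)^{n-1}$. So the threshold of $\log_2n+O(1)$ bits in Theorem 1 is optimal for bounded degree.

The next result shows that $\Lambda$ cannot be replaced by a polynomial in $n$ in Theorem 2. The example uses interventions and an unevenly spaced grid.

*Proposition 3 (Long Binary Paths):* For all $m,q\ge2$, there is a binary network on $3m+2$ nodes, with positive $1/q$-diffuse tables, that has a violation with probability at least $1-4q^2(3/4)^{m-1}$.

*Proof:* Take roots $H$ and $A_0$. For $1\le i\le m$, add the edges
$$A_{i-1}\to B_i\to A_i,\qquad A_{i-1}\to C_i\to A_i,\qquad H\to C_i .$$
Let $\sigma_i(h)$ be the effect of $A_{i-1}$ on $P(C_i=1)$ when $H=h$, and put $\gamma=2^{1/(2q)}$.

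Draw the two values of $P(C_i=1\mid A_{i-1}=0,H=h)$ from $q$ points in $[0.4,0.5]$, and draw $\sigma_i(0)$ from $q$ points in $[0.05,0.1]$. Set
$$\frac{\sigma_1(1)}{\sigma_1(0)}=-\gamma^{\xi_1},\qquad \frac{\sigma_i(1)}{\sigma_i(0)}=\gamma^{\xi_i}\ \ (i\ge2),\qquad\frac{P(H=0)}{P(H=1)}=\gamma^{\tau}.$$
Here $\xi_1$, $\tau$, and the other $\xi_i$ are independent uniform integers in $[1,q]$, $[q+1,2q]$, and $[-2q,2q]$, respectively. Draw the remaining tables from any positive grid of size $q$.

For $J\subseteq\{1,\dots,m\}$ with $1\in J$, intervene on $B_i$ for $i\in J$ and on $C_i$ for $i\notin J$. Effects multiply along a binary chain. So for all intervention values, the effect of $A_0$ on $A_m$ is a multiple of
$$\sum_hP(H=h)\prod_{i\in J}\sigma_i(h).$$
This vanishes if $\sum_{i\in J\setminus\{1\}}\xi_i=\tau-\xi_1$. It therefore suffices that the subset sums of $\xi_2,\dots,\xi_m$ cover $Q=\{0,\dots,2q\}$.

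We use a doubling argument in the style of Lueker [17]. Start with $S=\{0\}$ and replace $S$ by $S\cup((S+\xi_i)\cap Q)$ at each step. If $S$ has density $x$ in $Q$, the next density $x'$ satisfies
$$x\le x'\le2x,\qquad \mathbb Ex'\ge x+\tfrac12x(1-x).$$
Since $1/x'\le1/x-(x'-x)/(2x^2)$, the quantity $u=1/x-1$ satisfies $\mathbb Eu'\le\frac34u$. Initially $u=2q$, and $u\ge1/(2q)$ whenever $S\ne Q$. Markov's inequality completes the proof. ∎

This family has $\log\Lambda=\Theta(n)$ and needs $\Omega(n)$ bits, which matches Theorem 2 up to a constant factor. Theorem 1 still applies to it, so its MBs are recovered with $O(\log n)$ bits.

## VI. Conclusion

We have shown that the part of faithfulness needed for MB discovery is typical at logarithmic precision in every discrete BN, with a sharp threshold for bounded degree. Full faithfulness is typical at precision $O(\log\Lambda)$, and both conclusions survive small perturbations of the tables. The reason is that a violation, once its inessential parts are removed, imposes an equation for every port that remains.

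The results require randomness in every coordinate, so they do not cover tied entries, the second device used in [1]. They concern exact independence and give no sample complexity bound. The main open question is whether $O(\log n)$ bits give full faithfulness on every DAG when interventions are excluded. By Proposition 3, a proof for binary variables would have to distinguish conditioning from intervention, which ours does not.
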